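# ONLINE BOOTSTRAP FOR AVERAGED STOCHASTIC APPROXIMATION WITHOUT PRECONDITIONER STABILIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing guarantees for the online multiplier bootstrap under dynamic preconditioning require the preconditioner to change so slowly that it drops out of the limit law. We prove that replicas sharing the original preconditioner sequence need no such stabilization. It suffices that recent observations have small total influence on the preconditioner. This condition holds for recursively averaged curvature states under every deterministic gain sequence in $[0,1]$, including constant gains and arbitrary refresh schedules. The estimator may then have a covariance larger than the sandwich, or no limit law at all, and the bootstrap intervals still have asymptotically exact coverage. The theorem allows momentum together with dynamic preconditioning, covers quantile regression, and assumes no rates for the parameter paths. An explicit recursion shows that the order of the influence condition is sharp. A second example shows that replicas with their own curvature states can fail where shared ones succeed.

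## 1 INTRODUCTION

Averaged stochastic approximation solves an estimating equation $g(\theta)=\mathbb E G(\theta,Z)=0$ in one pass (Ruppert, 1988; Polyak & Juditsky, 1992). Denote the root by $\theta_\star$, the derivative of $g$ there by $A$, and the covariance of $\psi_t=G(\theta_\star,Z_t)$ by $Q$. The classical limit for the average $\bar\theta_n$ is

$$\sqrt n(\bar\theta_n-\theta_\star)\Longrightarrow N(0,V),\qquad V=A^{-1}QA^{-\mathsf T}.$$

Anonymous (2026) proves that weighted replicas estimate this law for two separate algorithms: momentum with a fixed preconditioner, and a predictable preconditioner $P_t$ without momentum. Both theorems assume mean-square rates for the original and weighted paths. For step sizes $\eta_t=\eta_0t^{-\alpha}$, the second also assumes a variation condition which, in our setting, reads

$$\sum_{t<n}t^{\alpha/2}\|P_{t+1}-P_t\|_2=o(\sqrt n).\tag{1}$$

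Here $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$. For a curvature average with gain $\lambda_t\asymp t^{-p}$, that paper verifies (1) when $p>(1+\alpha)/2$. Constant gains, as used by RMSProp, are excluded.

Condition (1) serves to recover $V$. A bootstrap, however, only has to match the error of the algorithm that was run. We show that this error and the replica differences behave like independent Gaussian vectors with a common covariance

$$V_n=\frac1n\sum_{t=1}^nK_tQK_t^{\mathsf T},\tag{2}$$

where the weights $K_t$ are explicit functions of the realized preconditioners. The matrix $V_n$ may be random and need not converge. The main difficulty is that $K_t$ depends on observations arriving after time $t$.

Our contributions are the following.

(i) We prove bootstrap validity under an influence condition that places no restriction on the increments of $P_t$. One recursion covers momentum and dynamic preconditioning together, and path stability is derived from conditions on the model (Theorem 3.3).

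(ii) We verify the condition for recursively averaged preconditioners with every gain sequence in $[0,1]$ (Theorem 3.4). This removes the threshold $p>(1+\alpha)/2$ entirely. The same conclusion is false for replicas that update their own curvature states (Proposition 4.2).

(iii) We construct an online recursion on the boundary of both the influence condition and (1) for which the bootstrap fails (Theorem 3.5).

### 1.1 Related work

The online multiplier bootstrap is due to Fang et al. (2018). Samsonov et al. (2024) and Sheshukova et al. (2026) give finite-sample bounds without adaptive preconditioning. Calibration from a fixed number of replicas comes from Lam (2022) and Lam & Wang (2026). The closest work is Anonymous (2026), from which we take the frozen and joint replica schemes. That paper leaves open both the non-stabilizing regime and the combination of momentum with dynamic preconditioning.

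For the estimator alone, An & Huo (2026a) introduce the exponent $(1+\alpha)/2$. They show it is tight for their hypotheses by prescribing the matrices and errors separately; in our example both come from the algorithm. An & Huo (2026b) add momentum while retaining stabilization.

Non-sandwich limits are known when the adaptive mechanism has a stationary regime. Fort (2015) treats controlled Markov noise, Dereich & Jentzen (2026) treat averaged Adam around a zero of its own vector field, and Du et al. (2026) treat sketched Newton steps. An & Huo (2026c) give batch-means and self-normalized intervals for the displaced limits of fixed-gain temporal-difference learning. Our constant-gain covariance has the form familiar from this literature. What is new here is bootstrap validity, together with a Gaussian approximation that needs neither stabilization nor stationarity.

Several ingredients are borrowed. Normalizing the score before the momentum filter follows LaProp (Ziyin et al., 2020) and ADOPT (Taniguchi et al., 2024). Our influences are physical dependence coefficients in the sense of Wu (2005). The stability proof uses the supermartingale method of Robbins & Siegmund (1971) and a shifted momentum iterate, as in Proposition C.4 of Anonymous (2026). Lemma A.3 adapts classical square-function arguments for bounded martingales (Garsia, 1973). Conditioning on influential coordinates is familiar from regularity lemmas (Diakonikolas et al., 2010), and the two-copy argument for conditional laws goes back to Hoeffding (1952).

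The procedure is in Section 2, the theorems in Section 3, and examples in Section 4. Appendix A states three lemmas, and Appendix B contains all proofs.

## 2 METHODOLOGY

### 2.1 Estimating equations and multiplier replicas

Let $Z_1,Z_2,\ldots$ be i.i.d. sampling blocks, and let $U$ collect any further randomness, independent of the blocks. Put $\mathcal F_t=\sigma(U,Z_1,\ldots,Z_t)$. Each $P_t$ is $\mathcal F_{t-1}$-measurable and lies in a fixed bounded set $\mathcal P\subset\mathbb R^{d\times d}$.

The multipliers $W_t^{(b)}$, $t,b\ge1$, are i.i.d. with mean and variance one, and are independent of the blocks and $U$. The original path has index $b=0$, usually omitted, and $W_t^{(0)}=1$. A superscript $\star$ marks a generic replica, and $\mathcal L^\star$ is the law given $\mathcal F_n$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the multipliers up to time $t$.

### 2.2 Momentum with dynamic preconditioning

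Fix $\beta\in[0,1)$. Starting from a common deterministic $\theta_0$ and zero momentum, update

$$m_t^{(b)}=\beta m_{t-1}^{(b)}+(1-\beta)W_t^{(b)}P_tG(\theta_{t-1}^{(b)},Z_t),\qquad \theta_t^{(b)}=\theta_{t-1}^{(b)}-\eta_tm_t^{(b)}.\tag{3}$$

These replicas are *frozen*: they all use the original sequence $(P_t)$. Constant $P_t$ gives the momentum algorithm of Anonymous (2026), and $\beta=0$ gives its frozen dynamic algorithm.

Our main example of a preconditioner is

$$S_t=\Pi\{(1-\lambda_t)S_{t-1}+\lambda_tH_t(\theta_{t-1},Z_t)\},\qquad P_{t+1}=\Psi(S_t).\tag{4}$$

Here $\Pi$ projects onto a closed convex subset $\mathcal S$ of a Euclidean space, $S_0\in\mathcal S$ is deterministic, and $\Psi:\mathcal S\to\mathcal P$ is Lipschitz. Hessian inputs with spectral clipping and $\Psi(S)=S^{-1}$ give stochastic Newton methods. Coordinatewise squared scores with $\mathcal S=[s_-,s_+]^d$, $s_->0$, and $\Psi(S)=\operatorname{diag}(S)^{-1/2}$ give a clipped form of ADOPT. Gains in $\{0,1\}$ describe occasional refreshing.

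### 2.3 Online inference

Let $\bar\theta_n^{(b)}=n^{-1}\sum_{t=1}^n\theta_t^{(b)}$, and set

$$T_n^{(0)}=\sqrt n(\bar\theta_n-\theta_\star),\qquad T_n^{(b)}=\sqrt n(\bar\theta_n^{(b)}-\bar\theta_n),\quad b\ge1.$$

For a contrast $a$ and level $1-\zeta$, we study the Student and basic intervals

$$a^{\mathsf T}\bar\theta_n\pm t_{B,1-\zeta/2}\Big\{\frac1{nB}\sum_{b=1}^B(a^{\mathsf T}T_n^{(b)})^2\Big\}^{1/2},\qquad
\Big[a^{\mathsf T}\bar\theta_n-\frac{\hat q_{1-\zeta/2}}{\sqrt n},\ a^{\mathsf T}\bar\theta_n-\frac{\hat q_{\zeta/2}}{\sqrt n}\Big].\tag{5}$$

The first uses a fixed $B\ge1$ and a Student quantile with $B$ degrees of freedom. The second uses empirical quantiles of $a^{\mathsf T}T_n^{(b)}$ from $B_n\to\infty$ replicas.

## 3 THEORETICAL RESULTS

**Model conditions.** The first assumption involves only the model, the step exponent and $\mathcal P$.

**Assumption 3.1.**

(S1) *As $e\to0$, $g(\theta_\star+e)=Ae+O(\|e\|^{1+\nu})$, where $0<\nu\le1$, $\alpha<1$ and $\alpha(1+\nu)>1$.*

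(S2) *As $\theta\to\theta_\star$, $\omega(\theta):=\mathbb E\|G(\theta,Z)-G(\theta_\star,Z)\|^2\to0$.*

(S3) *There is $F\ge0$ with Lipschitz gradient such that $F(\theta_\star)=0$, $F(\theta)\to\infty$ as $\|\theta\|\to\infty$, and $\mathbb E\|G(\theta,Z)\|^2\le C\{1+F(\theta)\}$. For each $\rho$ there is $c_\rho>0$ with*

$$\min\{F(\theta),\ \nabla F(\theta)^{\mathsf T}Pg(\theta)\}\ge c_\rho\|\theta-\theta_\star\|^2,\qquad \|\theta-\theta_\star\|\le\rho,\ P\in\mathcal P.$$

(S4) *There are $R\succ0$ and $\mu>0$ with $e^{\mathsf T}RPAe\ge\mu e^{\mathsf T}Re$ for all $e$ and all $P\in\mathcal P$.*

For exact scores, both stability criteria of Anonymous (2026, Propositions C.4 and C.31) imply (S3) and (S4) with a quadratic $F$. Because $c_\rho$ may decay with $\rho$, our conditions also admit bounded scores, which those criteria exclude.

**Influence of the observations.** For a function $X$ of $(U,Z_1,Z_2,\ldots)$, let $X^{[s]}$ be its value after $Z_s$ is replaced by an independent copy. For $\rho>0$, define

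$$r_t=\eta_t^{1/2}+\|\theta_t-\theta_\star\|+\|\theta_t^\star-\theta_\star\|,\qquad \chi_t=\mathbf 1\Big\{\max_{0\le j\le t}r_j\le\rho\Big\},\qquad\chi_\infty=\lim_t\chi_t.$$

**Assumption 3.2.** *For every $\epsilon\in(0,1)$, with $k=\lfloor\epsilon n\rfloor$, there are $\mathcal F_{t-1}$-measurable matrices $\tilde P_t\in\mathcal P$, possibly depending on $n$ and $\epsilon$, such that*

$$\sum_{k<s<t\le n}\eta_t\|\tilde P_t-\tilde P_t^{[s]}\|_2=o(\sqrt n),\tag{6}$$

$$\sum_{k<t\le n}\mathbb E\big[\chi_{t-1}r_{t-1}\|P_t-\tilde P_t\|\big]=o(\sqrt n)\quad\text{for every }\rho.\tag{7}$$

Taking $\tilde P_t=P_t$ shows that the single condition

$$\sum_{s<t}\|P_t-P_t^{[s]}\|_2=o(t^{\alpha-1/2})$$

is sufficient. In particular, every $\mathcal P$-valued sequence determined by $U$ qualifies. The surrogate $\tilde P_t$ lets us evaluate curvature inputs at $\theta_\star$.

**Validity without stabilization.** Define effective steps $\gamma_t=(1-\beta)\sum_{j\ge0}\beta^j\eta_{t+j}$ for $t\ge1$, and $\gamma_0=\gamma_1$. The weights in (2), whose dependence on $n$ we suppress, are given by

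$$N_t=\frac{\gamma_{t-1}}{\gamma_t}(I-\gamma_tP_tA),\qquad\Gamma_n=\gamma_nI,\qquad\Gamma_{t-1}=\gamma_{t-1}I+\Gamma_tN_t,\qquad K_t=\Gamma_tP_t.\tag{8}$$

Write $d_{\rm BL}$ for the bounded-Lipschitz distance.

**Theorem 3.3.** *Suppose Assumption 3.1 holds, together with either Assumption 3.2 or (1).*

*(a) The bootstrap law satisfies $d_{\rm BL}[\mathcal L^\star(T_n^{(1)}),N(0,V_n)]\to0$ in probability.*

*(b) For fixed $B$, let $\xi_0,\ldots,\xi_B$ be i.i.d. $N(0,I)$ and independent of $V_n$. Then*

$$d_{\rm BL}\big[\mathcal L(V_n,T_n^{(0)},\ldots,T_n^{(B)}),\ \mathcal L(V_n,V_n^{1/2}\xi_0,\ldots,V_n^{1/2}\xi_B)\big]\to0.$$

*(c) The matrices $V_n$ are uniformly bounded and, with a nonrandom bound on the error,*

$$V_n=V+\frac1n\sum_{t=1}^n(K_t-A^{-1})Q(K_t-A^{-1})^{\mathsf T}+O(n^{-1}).$$

*Under (1), $V_n\to V$ in probability.*

*(d) If $a^{\mathsf T}Va>0$, both intervals in (5) cover $a^{\mathsf T}\theta_\star$ with probability tending to $1-\zeta$.*

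By (c), a fluctuating preconditioner can only add variance to first order. By (a) and (b), frozen replicas reproduce the added variance.

The proof starts from the sum $\sum_t\Gamma_tP_t\psi_t$, which is not a martingale. Each observation contributes a bias bounded by its influence on later preconditioners, and (6) controls the total. We then reveal in advance the $o(n)$ most influential observations. Given these, $\Gamma_t$ is nearly deterministic, and a conditional martingale argument applies.

**Arbitrary gains.**

**Theorem 3.4.** *Let Assumption 3.1 hold, and let $P_t$ follow (4) with any deterministic gains $\lambda_t\in[0,1]$. Suppose that, for each $\rho$, uniformly in $t$ and $\|\theta-\theta_\star\|\le\rho$,*

$$\mathbb E\|H_t(\theta,Z)\|^2\le C_\rho,\qquad\mathbb E\|H_t(\theta,Z)-H_t(\theta_\star,Z)\|\le C_\rho\|\theta-\theta_\star\|^\nu.\tag{9}$$

*(a) Assumption 3.2 holds, so Theorem 3.3 applies. Moreover, $V_n-\mathbb EV_n\to0$ in probability and*

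$$d_{\rm BL}\Big[\mathcal L^\star\{\sqrt n(\bar\theta_n^\star-\bar\theta_n)\},\ \mathcal L\{\sqrt n(\bar\theta_n-\theta_\star)\}\Big]\xrightarrow{p}0.\tag{10}$$

*(b) Suppose $\lambda_t=\lambda>0$ and $H_t=H$. Let $P_t^\circ$ be the stationary version of (4) with inputs $H(\theta_\star,Z_t)$, and put $M=\{(\mathbb EP_1^\circ)A\}^{-1}$. Then*

$$T_n^{(0)}=-\frac{M}{\sqrt n}\sum_{t=1}^nP_t\psi_t+o_p(1),\qquad V_n\xrightarrow{p}M\,\mathbb E(P_1^\circ QP_1^{\circ\mathsf T})M^{\mathsf T}.\tag{11}$$

Condition (9) asks for continuity only in $L^1$, so the inputs may contain indicators.

**Sharpness.** Neither (1) nor (6) can be weakened from $o(\sqrt n)$ to $O(\sqrt n)$, however small the constant.

**Theorem 3.5.** *For every $\alpha\in(1/2,1)$ and $\kappa>0$, there are a scalar model satisfying Assumption 3.1 and a recursively computed $P_t\in[1/2,3/2]$ such that*

$$\sum_{s<t\le n}\eta_t\|P_t-P_t^{[s]}\|_2\le4\kappa\sqrt n,\qquad\|P_{t+1}-P_t\|_2\le C_\alpha\kappa t^{-(1+\alpha)/2}.$$

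*In this model $T_n^{(0)}\Longrightarrow N(-\kappa/2,1)$, while $\mathcal L^\star(T_n^{(1)})$ converges weakly to $N(0,1)$ in probability.*

## 4 EXAMPLES

### 4.1 Beyond the sandwich limit

**Proposition 4.1.** *Consider scalar least squares with $Y=X\theta_\star+\varepsilon$, where $X^2$ is uniform on $\{1/2,2\}$ and $\varepsilon\sim N(0,1)$ is independent of $X$. In (4), take $H=X^2$, $\mathcal S=[1/2,2]$ and $\Psi(S)=1/S$. If $\lambda_t=1$, then $T_n^{(0)}\Longrightarrow N(0,34V/25)$. For suitable gains in $\{0,1\}$, $T_n^{(0)}$ has no limit law. In both cases (10) holds and the intervals (5) are asymptotically exact.*

With unit gain, the nominal 95% interval based on the true sandwich $V$ has limiting coverage of about 90.7%.

### 4.2 Frozen and joint replicas

A *joint* replica runs its own copy of (4) with weighted inputs. Under stabilization, frozen and joint replicas are first-order equivalent (Anonymous, 2026, Theorem 3.4). Without stabilization the joint scheme can be inconsistent.

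**Proposition 4.2.** *Let $G(\theta,Z)=\theta-Z$ with $Z$ uniform on $\{-1,1\}$, and let $\beta=0$. Take $H=S_0=\lambda_t=1$, with $\mathcal S$ and $\Psi$ as in Proposition 4.1. For multipliers uniform on $\{0,2\}$, the joint replica average $\bar\theta_n^J$ satisfies, unconditionally,*

$$\sqrt n(\bar\theta_n^J-\bar\theta_n)\Longrightarrow N(0,43/25),\qquad\text{whereas}\qquad T_n^{(0)}\Longrightarrow N(0,1).$$

### 4.3 Convex risks and quantile regression

**Corollary 4.3.** *Let $\mathcal P$ consist of the symmetric matrices with spectrum in a fixed interval $[p_-,p_+]\subset(0,\infty)$.*

*(a) Suppose $g=\nabla F$ for a convex $F$ with Lipschitz gradient and $F(\theta_\star)=0$. If (S1) and (S2) hold, $A\succ0$, and $\mathbb E\|G(\theta,Z)\|^2\le C\{1+F(\theta)\}$, then Assumption 3.1 holds.*

*(b) Let $G(\theta,Z)=X\{\mathbf 1(Y\le X^{\mathsf T}\theta)-\tau\}$, with root $\theta_\star$. Suppose the conditional density $f(y\mid X)$ is bounded and Lipschitz in $y$, uniformly in $X$. If $\mathbb E\|X\|^3<\infty$ and $A=\mathbb E\{f(X^{\mathsf T}\theta_\star\mid X)XX^{\mathsf T}\}\succ0$, then Assumption 3.1 holds for every $\alpha\in(1/2,1)$. If $\mathbb E\|X\|^4<\infty$, coordinatewise squared scores satisfy (9).*

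The quantile corollaries of Anonymous (2026) need less density regularity but assume the path rates. Part (b) needs no hypothesis on the paths and no projection of the parameter.

## 5 CONCLUDING REMARKS

Frozen replicas remain valid after the preconditioner has begun to affect the first-order error. Under (9), the gain schedule can change the length of the intervals but not their limiting coverage.

The results are asymptotic and fixed-dimensional. They assume i.i.d. blocks, exact scores, and a bounded family of preconditioners with a common Lyapunov function, so they do not subsume the biased-oracle results of Anonymous (2026). They also do not cover Adam's ordering, in which the preconditioner multiplies the accumulated momentum and a fixed gain can move the limit point (Dereich & Jentzen, 2026).

## REFERENCES

S. An and X. Huo. When does dynamic preconditioning preserve the Polyak–Ruppert CLT? A stabilization threshold. arXiv:2604.23498, 2026a.

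S. An and X. Huo. A Polyak–Ruppert central limit theorem for SA-Adam with momentum and non-convergent adaptive preconditioning. arXiv:2606.17364, 2026b.

S. An and X. Huo. Adaptive optimizers can get a policy ranking wrong: Momentum, dependent data, and a two-run remedy. arXiv:2611.01216, 2026c.

Anonymous. Online bootstrap for averaged stochastic approximation with momentum. Submitted to ICLR 2027, 2026.

B. Davis. On the integrability of the martingale square function. *Israel Journal of Mathematics*, 8:187–190, 1970.

S. Dereich and A. Jentzen. Central limit theorem for the averaged Adam optimizer. arXiv:2606.21433, 2026.

I. Diakonikolas, R. A. Servedio, L.-Y. Tan, and A. Wan. A regularity lemma, and low-weight approximators, for low-degree polynomial threshold functions. In *Conference on Computational Complexity*, 2010.

X. Du, E. Rebrova, M. Dereziński, and S. Na. Inference for Newton methods with accelerated sketch-and-project via random scaling. arXiv:2609.12421, 2026.

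Y. Fang, J. Xu, and L. Yang. Online bootstrap confidence intervals for the stochastic gradient descent estimator. *Journal of Machine Learning Research*, 19(78):1–21, 2018.

G. Fort. Central limit theorems for stochastic approximation with controlled Markov chain dynamics. *ESAIM: Probability and Statistics*, 19:60–80, 2015.

A. M. Garsia. *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin, 1973.

W. Hoeffding. The large-sample power of tests based on permutations of observations. *Annals of Mathematical Statistics*, 23:169–192, 1952.

H. Lam. A cheap bootstrap method for fast inference. arXiv:2202.00090, 2022.

H. Lam and Z. Wang. Cheap bootstrap for fast uncertainty quantification of stochastic gradient descent. *Journal of Machine Learning Research*, 27(93):1–42, 2026.

B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM Journal on Control and Optimization*, 30:838–855, 1992.

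H. Robbins and D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, pp. 233–257, 1971.

D. Ruppert. Efficient estimations from a slowly convergent Robbins–Monro process. Technical Report 781, Cornell University, 1988.

S. Samsonov, E. Moulines, Q.-M. Shao, Z.-S. Zhang, and A. Naumov. Gaussian approximation and multiplier bootstrap for Polyak–Ruppert averaged linear stochastic approximation with applications to TD learning. In *NeurIPS*, 2024.

M. Sheshukova, S. Samsonov, D. Belomestny, E. Moulines, Q.-M. Shao, Z.-S. Zhang, and A. Naumov. Gaussian approximation and multiplier bootstrap for stochastic gradient descent. In *AISTATS*, 2026.

J. M. Steele. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 14:753–758, 1986.

S. Taniguchi et al. ADOPT: Modified Adam can converge with any $\beta_2$ with the optimal rate. arXiv:2411.02853, 2024.

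W. B. Wu. Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102:14150–14154, 2005.

L. Ziyin, Z. T. Wang, and M. Ueda. LaProp: Separating momentum and adaptivity in Adam. arXiv:2002.04839, 2020.

## A THEORY SUPPLEMENT

Assumption 3.1 is in force. Since all norms on $\mathbb R^d$ are equivalent, we use the inner product $\langle x,y\rangle=x^{\mathsf T}Ry$ and its induced norms; $\|\cdot\|_{\rm F}$ is the Frobenius norm. Constants may depend on $\rho$ but not on time indices or $n$. We write $\mathbb E_{t-1}$ for conditional expectation in the filtration being used.

We use two published inequalities.

- *Efron–Stein* (Steele, 1986). A square-integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_s\mathbb E(f-f^{[s]})^2$. We apply this entrywise, and conditionally on some of the variables.
- *Davis* (1970). Martingale differences in $\mathbb R^d$ satisfy $\mathbb E\max_j\|\sum_{t\le j}D_t\|\le C\,\mathbb E(\sum_t\|D_t\|^2)^{1/2}$.

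The effective steps obey $(1-\beta)\eta_t\le\gamma_t\le\eta_t$ and $1\le\gamma_{t-1}/\gamma_t\le1+C/t$. Since $1/t=o(\gamma_t)$, induction gives, for $y_t\ge0$ and $p>0$,

$$y_t\le(1-c\gamma_t)y_{t-1}+O(\gamma_t^{1+p})\quad\text{implies}\quad y_t=O(\gamma_t^p).\tag{12}$$

The same holds with $o$ in place of $O$. By (S4), $\|(PA)^{-1}\|\le1/\mu$ on $\mathcal P$, and there are $t_0$ and $c>0$ such that

$$\|N_t\|\le1-c\gamma_t,\qquad\|N_t-I\|\le C\gamma_t\qquad(t>t_0).\tag{13}$$

### A.1 Stability tools

On either path, put $e_t=\theta_t-\theta_\star$, $a_t=\sum_{j\ge1}\beta^j\eta_{t+j}\le C\gamma_t$, and $u_t=e_t-a_tm_t$. The identities $\beta(\eta_t+a_t)=a_{t-1}$ and $(1-\beta)(\eta_t+a_t)=\gamma_t$ turn (3) into

$$u_t=u_{t-1}-\gamma_tW_tP_tG(\theta_{t-1},Z_t).\tag{14}$$

**Lemma A.1.** *For every predictable $\mathcal P$-valued sequence, $\sup_t(\|m_t\|_2+\|m_t^\star\|_2)<\infty$, and $\mathbb P(\chi_\infty=1)\to1$ as $\rho\to\infty$. For each $\rho$ and $1\le s\le t$,*

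$$\mathbb E(\chi_tr_t^2)\le C\eta_t,\qquad\mathbb E(\chi_tr_t\mid\mathcal H_s)\le C\chi_{s-1}\{r_{s-1}+\eta_s(\|m_s\|+\|m_s^\star\|)\}.$$

### A.2 Backward-weight tools

**Lemma A.2.** *Let $(P_t)$ and $(P_t')$ be sequences in $\mathcal P$, with weights defined by (8). Let $\mathcal I\subset\{1,\ldots,n\}$ be an interval.*

*(a) $\|\Gamma_t\|\le C$ and $n^{-1}\sum_{t=1}^nK_t=A^{-1}+O(n^{-1})$. If $x_t=(I-\gamma_tP_tA)x_{t-1}+\gamma_tD_t$ for $k<t\le n$, then*

$$\sum_{t=k}^nx_t=\gamma_k^{-1}\Gamma_kx_k+\sum_{t=k+1}^n\Gamma_tD_t.\tag{15}$$

*(b) $\max_t\|\Gamma_t-\Gamma_t'\|\le C\sum_{j\le n}\eta_j\|P_j-P_j'\|$, and*

$$\sum_{t\in\mathcal I}\|K_t-K_t'\|\le Cn^\alpha+C\sum_{t\in\mathcal I}\|P_t-P_t'\|.$$

*(c)* $\displaystyle\sum_{t\in\mathcal I}\|K_t-A^{-1}\|\le Cn^\alpha+C\sum_{t,\,t+1\in\mathcal I}t^\alpha\|P_{t+1}-P_t\|.$

**Lemma A.3.** *Let $k\ge t_0$ and let $(\mathcal G_t)$ be any filtration. For $k<t\le n$, let $P_t\in\mathcal P$ be predictable and let $D_t$ be square-integrable martingale differences. Put*

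$$\bar Y_t=\mathbb E(\Gamma_t\mid\mathcal G_{t-1}),\qquad\delta_t=\mathbb E(\Gamma_t\mid\mathcal G_t)-\bar Y_t,\qquad\sigma^2=\sum_t\|D_t\|_2^2.$$

*Then*

$$\mathbb E\Big\|\sum_t(\Gamma_t-\bar Y_t)D_t\Big\|\le\sum_t\|\delta_t\|_2\|D_t\|_2+C\sigma\min\Big\{1,\Big(\sum_t\|\delta_t\|_2^2\Big)^{1/2}\Big\}.$$

## B PROOFS

***Proof of Lemma A.1.*** On either path let $L_t=F(\theta_\star+u_t)+\gamma_t^2\|m_t\|^2$. A nonnegative function with Lipschitz gradient satisfies $\|\nabla F\|^2\le CF$, so $\sqrt F$ is Lipschitz. Hence

$$F(\theta_t)\le CL_t,\qquad L_t\le C(\|e_t\|^2+\gamma_t^2\|m_t\|^2).$$

By (S3), the conditional second moment of $W_tP_tG(\theta_{t-1},Z_t)$ is at most $C(1+L_{t-1})$. Convexity then gives $\mathbb E_{t-1}\|m_t\|^2\le\beta\|m_{t-1}\|^2+C(1+L_{t-1})$.

Expand $F$ along (14). Replacing $\nabla F(\theta_\star+u_{t-1})$ by $\nabla F(\theta_{t-1})$ in the drift costs at most $C\gamma_t^2\|m_{t-1}\|(1+L_{t-1})^{1/2}$. Young's inequality yields

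$$\mathbb E_{t-1}L_t\le L_{t-1}-\gamma_t\nabla F(\theta_{t-1})^{\mathsf T}P_tg(\theta_{t-1})-\tfrac{1-\beta}2\gamma_{t-1}^2\|m_{t-1}\|^2+C\gamma_t^2(1+L_{t-1}).\tag{16}$$

Thus $(1+L_t)/\prod_{j\le t}(1+C\gamma_j^2)$ is a nonnegative supermartingale. The product converges because $\alpha>1/2$. So $\sup_t\mathbb EL_t<\infty$, which bounds $\|m_t\|_2$, and $\sup_tL_t<\infty$ almost surely. Coercivity of $F$ makes each path almost surely bounded, proving the claim about $\chi_\infty$.

If $\chi_{t-1}=1$, then $\eta_{t-1}\|m_{t-1}\|\le2\rho$ by (3), so $L_{t-1}\le C$. Now (S3) and (16) give, for some $c>0$ with $c\gamma_1<1$,

$$\mathbb E_{t-1}(\chi_tL_t)\le\chi_{t-1}\{(1-c\gamma_t)L_{t-1}+C\gamma_t^2\}.$$

By (12), $\mathbb E(\chi_tL_t)\le C\gamma_t$. Iterating from time $s$ gives $\mathbb E(\chi_tL_t\mid\mathcal H_s)\le\chi_s(L_s+C\gamma_s)$. Both stated bounds follow from $\chi_t\|e_t\|^2\le C\chi_tL_t$, Jensen's inequality, and $\|e_s\|\le\|e_{s-1}\|+\eta_s\|m_s\|$. □

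***Proof of Lemma A.2.*** The indices $t\le t_0$ affect only constants. Backward induction with (13) bounds $\Gamma_t$. With $y_t=x_t/\gamma_t$, we have $y_t=N_ty_{t-1}+D_t$ and

$$\Gamma_ty_t-\Gamma_{t-1}y_{t-1}=\Gamma_tD_t-x_{t-1}.$$

Summing gives (15). Taking $k=0$, $x_t\equiv v$ and $D_t=P_tAv$ gives $\sum_tK_tA=(n+1)I-\gamma_0^{-1}\Gamma_0$. This proves (a).

Suppose a bounded sequence $z_t\ge0$ satisfies $z_{t-1}\le(1-c\gamma_t)z_t+\varepsilon_t$ on $\mathcal I$. Then $cz_t\le z_t/\gamma_t-z_{t-1}/\gamma_{t-1}+\varepsilon_t/\gamma_t$, so

$$c\sum_{t\in\mathcal I}z_t\le Cn^\alpha+\sum_{t\in\mathcal I}\varepsilon_t/\gamma_t.\tag{17}$$

For (b), use

$$\Gamma_{t-1}-\Gamma_{t-1}'=(\Gamma_t-\Gamma_t')N_t-\gamma_{t-1}\Gamma_t'(P_t-P_t')A.$$

Iteration gives the first bound, and (17) gives the second.

For (c), put $M_t=(P_tA)^{-1}$. Then $K_t-A^{-1}=(\Gamma_t-M_t)P_t$ and

$$\Gamma_{t-1}-M_{t-1}=(\Gamma_t-M_t)N_t+\frac{\gamma_{t-1}}{\gamma_t}M_t-M_{t-1}.$$

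Apply (17) to $\mathcal I$ without its first point, with $\varepsilon_t=C/t+C\|P_t-P_{t-1}\|$. □

***Proof of Lemma A.3.***

*Step 1: an exact decomposition.* Put $Y_t=\mathbb E(\Gamma_t\mid\mathcal G_t)$, $y_k=0$, $z_t=N_ty_{t-1}$ and $y_t=z_t+D_t$. Since $N_t$ is predictable, $Y_{t-1}=\gamma_{t-1}I+\bar Y_tN_t$. Therefore

$$Y_ty_t-Y_{t-1}y_{t-1}=\bar Y_tD_t+\delta_tD_t+\delta_tz_t-\gamma_{t-1}y_{t-1}.$$

Sum this identity, use $Y_n=\gamma_nI$, and compare with (15) for $x_t=\gamma_ty_t$. The result is

$$\sum_t(\Gamma_t-\bar Y_t)D_t=\sum_t\delta_tD_t+\sum_t\delta_tz_t.$$

Cauchy–Schwarz bounds the first sum as claimed. The second is a martingale, which we bound in two ways.

*Step 2: the bound for small increments.* By (13), $\|y_t\|^2\le(1-c\gamma_t)\|y_{t-1}\|^2+2\langle z_t,D_t\rangle+\|D_t\|^2$. Taking expectations and summing gives

$$\mathbb E\|y_n\|^2+c\sum_t\gamma_t\mathbb E\|y_{t-1}\|^2\le\sigma^2.\tag{18}$$

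Let $y^*=\max_t\|y_t\|$. The same recursion and Davis's inequality give $\|y^*\|_2^2\le C\sigma\|y^*\|_2+\sigma^2$, so $\|y^*\|_2\le C\sigma$. A second application gives

$$\mathbb E\Big\|\sum_t\delta_tz_t\Big\|\le C\,\mathbb E\Big[y^*\Big(\sum_t\|\delta_t\|^2\Big)^{1/2}\Big]\le C\sigma\Big(\sum_t\|\delta_t\|_2^2\Big)^{1/2}.$$

*Step 3: the uniform bound.* Put $q_t=\|Y_t\|_{\rm F}^2$ and $\bar q_t=\|\bar Y_t\|_{\rm F}^2$. These are bounded, $|q_t-\bar q_t|\le C\|\delta_t\|_{\rm F}$, and $\mathbb E_{t-1}q_t=\bar q_t+\mathbb E_{t-1}\|\delta_t\|_{\rm F}^2$. Since $\mathbb E_{t-1}D_t=0$,

$$\begin{aligned}\mathbb E_{t-1}(q_t\|y_t\|^2)&\ge\|z_t\|^2\mathbb E_{t-1}q_t+2\mathbb E_{t-1}\{(q_t-\bar q_t)\langle z_t,D_t\rangle\}\\&\ge\bar q_t\|z_t\|^2+\tfrac12\|z_t\|^2\mathbb E_{t-1}\|\delta_t\|_{\rm F}^2-C\,\mathbb E_{t-1}\|D_t\|^2.\end{aligned}$$

By (13), $\|Y_{t-1}-\bar Y_t\|\le C\gamma_t$ and $\|z_t-y_{t-1}\|\le C\gamma_t\|y_{t-1}\|$. Hence $\bar q_t\|z_t\|^2\ge(q_{t-1}-C\gamma_t)\|y_{t-1}\|^2$. Taking expectations, telescoping and using (18), we obtain $\sum_t\mathbb E(\|\delta_t\|_{\rm F}^2\|z_t\|^2)\le C\sigma^2$. Orthogonality gives $\|\sum_t\delta_tz_t\|_2\le C\sigma$. □

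***Proof of Theorem 3.3.*** The bound and the identity in (c) follow by expanding (2) around $A^{-1}$ and using Lemma A.2(a). The main task is to prove that, for bounded continuous $f$ and fixed vectors $v_0,\ldots,v_B$,

$$\mathbb E\Big[f(V_n)\Big\{\exp\Big(i\sum_{b=0}^Bv_b^{\mathsf T}T_n^{(b)}\Big)-\exp\Big(-\frac12\sum_{b=0}^Bv_b^{\mathsf T}V_nv_b\Big)\Big\}\Big]\to0.\tag{19}$$

Steps 1 to 4 do this under Assumption 3.2, and Step 5 under (1).

*Step 1: linearization after time $k$.* Take any $k=k_n\in[t_0,n)$ and surrogates satisfying (6) and (7). Unmarked sums run over $(k,n]$. Let $\tilde\Gamma_t$, $k\le t\le n$, be the surrogate weights, and define

$$\iota_s=\sum_{t=s+1}^n\eta_t\|\tilde P_t-\tilde P_t^{[s]}\|_2,\qquad k<s\le n.$$

By (6) and Lemma A.2(b),

$$\sum_s\iota_s=o(\sqrt n),\qquad\max_t\|\tilde\Gamma_t-\tilde\Gamma_t^{[s]}\|_2\le C\iota_s.\tag{20}$$

In the filtration $(\mathcal H_t)$, independence gives $\delta_t=\mathbb E(\tilde\Gamma_t-\tilde\Gamma_t^{[t]}\mid\mathcal H_t)$, so $\|\delta_t\|_2\le C\iota_t$. Since $\bar Y_t$ is bounded and predictable, Lemma A.3 shows that martingale differences with uniformly bounded second moments satisfy

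$$\mathbb E\Big\|\sum_t\tilde\Gamma_tD_t\Big\|\le o(\sqrt n)+C\Big(\sum_t\|D_t\|_2^2\Big)^{1/2}.\tag{21}$$

Next, (7) and $r_{t-1}\ge\eta_n^{1/2}$ give $\sum_t\mathbb E\chi_{t-1}\|P_t-\tilde P_t\|=o(n)$. As $\mathcal P$ is bounded, letting $\rho\to\infty$ yields

$$\sum_t\mathbb E\|P_t-\tilde P_t\|=o(n).\tag{22}$$

On either path, rewrite (14) as

$$u_t=(I-\gamma_t\tilde P_tA)u_{t-1}-\gamma_t(W_t\tilde P_t\psi_t+D_t+\varrho_t),$$

where

$$\begin{aligned}D_t&=W_t(P_t-\tilde P_t)\psi_t+P_t\big[W_t\{G(\theta_{t-1},Z_t)-\psi_t\}-g(\theta_{t-1})\big],\\ \varrho_t&=P_t\{g(\theta_{t-1})-Ae_{t-1}\}+(P_t-\tilde P_t)Ae_{t-1}+a_{t-1}\tilde P_tAm_{t-1}.\end{aligned}$$

The $D_t$ are martingale differences with $\mathbb E_{t-1}\|D_t\|^2\le C\|P_t-\tilde P_t\|+C\omega(\theta_{t-1})$. By (S3), $\omega$ is bounded on bounded sets. So (S2), Lemma A.1 and (22) give $\sum_t\|\chi_{t-1}D_t\|_2^2=o(n)$, and (21) applies to $\chi_{t-1}D_t$.

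The function $g$ is also bounded on bounded sets, so the remainder bound in (S1) extends to every ball. Lemma A.1 and (7) give

$$\sum_t\mathbb E\chi_{t-1}\|\varrho_t\|\le C\sum_t\eta_t^{(1+\nu)/2}+o(\sqrt n)=o(\sqrt n).$$

Finally, $\gamma_k^{-1}\mathbb E\chi_k\|u_k\|=O(n^{\alpha/2})$ and $\sum_t\mathbb E\|e_t-u_t\|=O(n^{1-\alpha})$. Identity (15) now yields

$$\mathbb E\chi_\infty\Big\|\sum_t\big(e_t+W_t\tilde\Gamma_t\tilde P_t\psi_t\big)\Big\|=o(\sqrt n).\tag{23}$$

*Step 2: the initial segment.* With $\epsilon=1/2$, (21) and (23) give $\mathbb E\chi_\infty\|\sum_{\lfloor n/2\rfloor<t\le n}e_t\|\le C\sqrt n$. Enlarging $C$ covers small $n$. Repeated halving gives

$$\mathbb E\chi_\infty\Big\|\sum_{t=1}^ne_t\Big\|\le C\sqrt n\quad\text{for all }n.\tag{24}$$

For $j\ge2$, choose increasing $n_j\ge j^2$ so that, for $n\ge n_j$, the sums in (6) and (7) with $\epsilon=1/j$ and $\rho=j$ are at most $\sqrt n/j$. Use these choices for $n_j\le n<n_{j+1}$. Then $k\to\infty$, $k=o(n)$, and (6) and (7) hold for every $\rho$. Fix this choice from now on. Combining (23) with (24) at time $k$, and letting $\rho\to\infty$, gives

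$$\sqrt n(\bar\theta_n^{(b)}-\theta_\star)=-n^{-1/2}\sum_tW_t^{(b)}\tilde\Gamma_t\tilde P_t\psi_t+o_p(1),\qquad b\ge0.\tag{25}$$

*Step 3: revealing the influential observations.* Split $(k,n]$ into the deterministic sets $J=\{s:\iota_s>n^{-1/2}\}$ and $\Lambda=\{s:\iota_s\le n^{-1/2}\}$. By (20),

$$|J|\le\sqrt n\sum_s\iota_s=o(n),\qquad\sum_{s\in\Lambda}\iota_s^2\le n^{-1/2}\sum_s\iota_s\to0.$$

By (21), the terms with $t\in J$ contribute $o_p(1)$ to (25).

Now put $\mathcal A_n=\mathcal F_k\vee\sigma(Z_s:s\in J)$ and $\mathcal G_t=\mathcal H_t\vee\mathcal A_n$. The variables $\mathbf 1\{t\in\Lambda\}W_t\tilde P_t\psi_t$ are martingale differences in this larger filtration. In it, $\delta_t=0$ on $J$, while $\|\delta_t\|_2\le C\iota_t$ on $\Lambda$ as before. Lemma A.3 therefore lets us replace $\tilde\Gamma_t$ by $\bar Y_t=\mathbb E(\tilde\Gamma_t\mid\mathcal G_{t-1})$ in the remaining terms of (25). The $L^1$ cost is at most

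$$Cn^{-1/2}\sum_s\iota_s+C\Big(\sum_{s\in\Lambda}\iota_s^2\Big)^{1/2}\to0.$$

Let $\hat\Gamma_t=\mathbb E(\tilde\Gamma_t\mid\mathcal A_n)$. The Jensen and conditional Efron–Stein inequalities give, uniformly in $t$,

$$\|\bar Y_t-\hat\Gamma_t\|_2^2\le\|\tilde\Gamma_t-\hat\Gamma_t\|_2^2\le C\sum_{s\in\Lambda}\iota_s^2\to0.$$

Write $\hat K_t=\hat\Gamma_t\tilde P_t$. Martingale orthogonality gives

$$\sqrt n(\bar\theta_n^{(b)}-\theta_\star)=-n^{-1/2}\sum_{t\in\Lambda}W_t^{(b)}\hat K_t\psi_t+o_p(1).\tag{26}$$

The same bound, (22) and Lemma A.2(b) also give

$$n^{-1}\sum_{t\in\Lambda}\mathbb E\|\hat K_t-K_t\|\to0.\tag{27}$$

*Step 4: conditional Gaussian approximation.* Let $\hat V_n=n^{-1}\sum_{t\in\Lambda}\hat K_tQ\hat K_t^{\mathsf T}$ and $\check V_n=\mathbb E(\hat V_n\mid\mathcal A_n)$. Since $|\Lambda|=n-o(n)$, (27) gives $\hat V_n-V_n\to0$ in $L^1$. Resampling $Z_s$ for $s\in\Lambda$ leaves every $\hat\Gamma_t$ unchanged, so $\|\hat V_n-\hat V_n^{[s]}\|_2\le C\iota_s/(n\eta_n)$. By Efron–Stein, $\hat V_n-\check V_n\to0$ in $L^2$.

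For $t\in\Lambda$, define the $(\mathcal G_t)$-martingale differences

$$X_t=-n^{-1/2}\Big\{v_0+\sum_{b=1}^B(W_t^{(b)}-1)v_b\Big\}^{\mathsf T}\hat K_t\psi_t.$$

By (26), their sum is $\sum_bv_b^{\mathsf T}T_n^{(b)}+o_p(1)$. Their conditional variances satisfy $s_t^2\le C/n$ and $\sum_{t\in\Lambda}s_t^2=\sum_{b=0}^Bv_b^{\mathsf T}\hat V_nv_b$. Also $|X_t|\le C\Xi_t/\sqrt n$, where $\Xi_t=(1+\sum_b|W_t^{(b)}|)\|\psi_t\|$ is square integrable and independent of $\mathcal G_{t-1}$. Taylor's formula gives the nonrandom bound

$$\big|\mathbb E_{t-1}e^{iX_t+s_t^2/2}-1\big|\le\frac Cn\mathbb E\{\Xi_1^2\min(1,\Xi_1/\sqrt n)\}+\frac C{n^2}=o(n^{-1}).$$

Partial products of these exponentials are uniformly bounded, so telescoping gives

$$\mathbb E\Big[\exp\Big(i\sum_{t\in\Lambda}X_t+\frac12\sum_bv_b^{\mathsf T}\hat V_nv_b\Big)\,\Big|\,\mathcal A_n\Big]\to1$$

uniformly. Multiply by $f(\check V_n)\exp(-\frac12\sum_bv_b^{\mathsf T}\check V_nv_b)$ and take expectations. The matrices $V_n$, $\hat V_n$ and $\check V_n$ lie in a fixed compact set and differ by $o_p(1)$. This proves (19).

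*Step 5: the variation condition.* Under (1) we use summation by parts, following An & Huo (2026a). With $M_t=(P_tA)^{-1}$, (14) gives

$$A^{-1}\sum_{t=1}^nW_tG(\theta_{t-1},Z_t)=\frac{M_1u_0}{\gamma_1}-\frac{M_nu_n}{\gamma_n}+\sum_{t=1}^{n-1}\Big(\frac{M_{t+1}}{\gamma_{t+1}}-\frac{M_t}{\gamma_t}\Big)u_t.$$

By Lemma A.1, the right side times $\chi_\infty$ has $L^1$ norm at most $Cn^{\alpha/2}+C\sum_{t<n}t^{\alpha/2}\|P_{t+1}-P_t\|_2=o(\sqrt n)$. The bounds on $\omega$ and on the mean remainder in Step 1 show that the left side equals $\sum_{t\le n}(e_t+A^{-1}W_t\psi_t)+o_p(\sqrt n)$. Lemma A.2(c) gives $V_n\to V$ in probability. The i.i.d. central limit theorem now yields (19).

*Step 6: conclusions.* Every subsequence has a further subsequence along which $V_n\Longrightarrow V_\infty$, and $V_\infty\succeq V$ by (c). Along it, (19) gives

$$(V_n,T_n^{(0)},\ldots,T_n^{(B)})\Longrightarrow(V_\infty,V_\infty^{1/2}\xi_0,\ldots,V_\infty^{1/2}\xi_B),$$

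with $V_\infty$ independent of the $\xi_b$. This proves (b).

For (a), let $\phi_n$ be the characteristic function of $\mathcal L^\star(T_n^{(1)})$, and let $f_n(v)=\exp(-v^{\mathsf T}V_nv/2)$. The replicas are i.i.d. given $\mathcal F_n$, so

$$\mathbb E|\phi_n(v)-f_n(v)|^2=\mathbb Ee^{iv^{\mathsf T}(T_n^{(1)}-T_n^{(2)})}-2\operatorname{Re}\mathbb E\{f_n(v)e^{iv^{\mathsf T}T_n^{(1)}}\}+\mathbb Ef_n(v)^2.$$

This tends to zero by (19). Hence $\int|\phi_n-f_n|e^{-\|v\|^2}dv\to0$ in probability, and almost surely along a further subsequence of any subsequence. Fix such an outcome. After passing to another subsequence, $V_n$ converges and $\phi_n$ converges almost everywhere to the corresponding Gaussian characteristic function. Almost-everywhere convergence suffices in Lévy's continuity theorem, and (a) follows.

For (d), $\sigma_n^2=a^{\mathsf T}V_na$ eventually lies in a fixed compact subset of $(0,\infty)$. By (b), the variables $a^{\mathsf T}T_n^{(b)}/\sigma_n$, $0\le b\le B$, converge jointly to independent standard normals. The scale cancels in the Student ratio, which therefore converges to $t_B$. When $B_n\to\infty$, (a) and the conditional Chebyshev inequality for the empirical distribution function show that $\hat q_p/\sigma_n$ converges in probability to the standard normal $p$-quantile. Both coverage claims follow. □

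***Proof of Theorem 3.4.*** Put

$$w_{t,s}=\lambda_s\prod_{s<j<t}(1-\lambda_j),\qquad\Delta_s=\|H_s(\theta_{s-1},Z_s)-H_s(\theta_\star,Z_s)\|.$$

Telescoping gives $\sum_{s<t}w_{t,s}\le1$ for every gain sequence. Call (4) with inputs $H_t(\theta_\star,Z_t)$ the *target recursion*.

*Step 1: the influence condition.* Start the target recursion from $S_k$ at time $k=\lfloor\epsilon n\rfloor$, and let $\tilde P_t$ be its preconditioners. Projection is nonexpansive, so for $k<s<t$,

$$\|\tilde P_t-\tilde P_t^{[s]}\|_2\le Cw_{t,s},\qquad\|P_t-\tilde P_t\|\le C\sum_{k<j<t}w_{t,j}\Delta_j.$$

The sum in (6) is thus $O(\sum_{t\le n}\eta_t)=o(\sqrt n)$. For $k<s<t$, Lemma A.1, (9) and Cauchy–Schwarz give

$$\begin{aligned}\mathbb E(\Delta_s\chi_{t-1}r_{t-1})&\le C\,\mathbb E\big[\chi_{s-1}\Delta_s\{r_{s-1}+\eta_s(\|m_s\|+\|m_s^\star\|)\}\big]\\&\le C\,\mathbb E(\chi_{s-1}r_{s-1}^{1+\nu})+C\eta_s\le C\eta_k^{(1+\nu)/2}.\end{aligned}$$

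So the sum in (7) is $O(n\eta_k^{(1+\nu)/2})=o(\sqrt n)$.

*Step 2: concentration of $V_n$.* Cut $(0,n]$ into blocks $(l,l+\ell]$ of length $\ell=\lceil n^{(1+\alpha)/2}\rceil$, with the last one possibly shorter. On each block, restart the target recursion from $S_0$ at time $l$. Denote the resulting preconditioners by $P_t'$ and their covariance (2) by $V_n'$.

Nonexpansiveness gives

$$\|S_t-S_0\|\le(1-\lambda_t)\|S_{t-1}-S_0\|+\lambda_t\|H_t-S_0\|,\qquad\|S_t-S_{t-1}\|\le\lambda_t\|H_t-S_{t-1}\|.$$

Hence $\mathbb E\chi_\infty\|S_t\|\le C$ and $\mathbb E\chi_\infty\|P_{t+1}-P_t\|\le C\lambda_t$. The same increment bound holds for $P_t'$ within a block.

Split each block into the interval $\mathcal I_1$ on which $\sum_{l<j<t}\lambda_j\le\log n$, and the remaining interval $\mathcal I_2$. On $\mathcal I_1$, apply Lemma A.2(c) to both sequences:

$$\mathbb E\chi_\infty\sum_{t\in\mathcal I_1}\|K_t-K_t'\|\le Cn^\alpha\log n.$$

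On $\mathcal I_2$, the discrepancy at time $l$ has been multiplied by at most $1/n$. Thus $\mathbb E\chi_\infty\|P_t-P_t'\|\le C/n+C\eta_l^{\nu/2}$, which is uniformly $o(1)$ outside the first block. Apply Lemma A.2(b) on $\mathcal I_2$ and sum over blocks:

$$\mathbb E\chi_\infty\sum_{t=1}^n\|K_t-K_t'\|\le C\ell+C(n/\ell)n^\alpha\log n+o(n)=o(n).$$

Therefore $V_n-V_n'\to0$ in probability.

Resampling one block of data changes $P_t'$ only in that block. By Lemma A.2(b), it changes $V_n'$ by at most $C\ell/n$. Efron–Stein gives $\|V_n'-\mathbb EV_n'\|_2^2\le C\ell/n\to0$. Boundedness now implies $V_n-\mathbb EV_n\to0$ in probability. By Theorem 3.3(a) and (b), both laws in (10) approach $N(0,\mathbb EV_n)$.

*Step 3: constant gain.* The target recursion composes i.i.d. $(1-\lambda)$-contractions with integrable displacement. On a two-sided extension of the data, its backward iterates converge in $L^1$ to a stationary ergodic solution. Contraction, (9) and Lemma A.1 give $\mathbb E\|P_t-P_t^\circ\|\to0$. The matrix $\bar P=\mathbb EP_1^\circ$ satisfies the inequality in (S4), so $M$ exists. From (8),

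$$\Gamma_{t-1}-M=(\Gamma_t-M)N_t-\gamma_{t-1}M(P_t-\bar P)A+O(1/t).$$

Fix $h$ and iterate $h$ times. With $z_t=\|\Gamma_t-M\|$, (13) gives

$$z_{t-h}\le(1-ch\gamma_t)z_t+C\gamma_t\Big\|\sum_{j=t-h+1}^t(P_j-\bar P)\Big\|+o(\gamma_t),$$

where $c$ and $C$ do not depend on $h$ and the last term is nonrandom. Divide by $h\gamma_t$ and sum, using $\sum_t(z_t-z_{t-h})/\gamma_t\le Chn^\alpha$. This gives

$$\limsup_n\frac1n\sum_{t=1}^n\mathbb Ez_t\le C\,\mathbb E\Big\|\frac1h\sum_{j=1}^hP_j^\circ-\bar P\Big\|.$$

The right side vanishes as $h\to\infty$ by the ergodic theorem. So $n^{-1}\sum_t\mathbb E\|K_t-MP_t\|\to0$, and the ergodic theorem gives the limit of $V_n$.

By (27) and orthogonality in $(\mathcal G_t)$, we may replace $\hat K_t$ by $MP_t$ in (26). Orthogonality in $(\mathcal H_t)$ then restores the $o(n)$ omitted indices. This proves (11). □

***Proof of Theorem 3.5.***

*Step 1: construction.* Let $G(\theta,Z)=\theta-Z$ with $Z$ uniform on $\{-1,1\}$. Take $\beta=\theta_0=0$ and $\eta_t=t^{-\alpha}$. Assumption 3.1 holds with $\theta_\star=0$ and $F(\theta)=\theta^2$. Starting from $x_0=v_0=0$, define

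$$x_t=x_{t-1}+\eta_t(Z_t-x_{t-1}),\qquad v_t=v_{t-1}+\eta_t(x_{t-1}-v_{t-1}).$$

Put $h_t^0=\kappa t^{\alpha-1/2}v_{t-1}$, let $h_t$ be $h_t^0$ clipped to $[-1/2,1/2]$, and set $P_t=1+h_t$.

Both $x_t$ and $v_t$ are linear in the observations, with deterministic nonnegative coefficients summing to at most one. Thus $\sum_{s<t}\|P_t-P_t^{[s]}\|_2\le2\kappa t^{\alpha-1/2}$, which gives the influence bound. By (12) and Khintchine's inequality, $x_t$ and $v_t$ are $O(\eta_t^{1/2})$ in $L^4$. Therefore

$$\|P_{t+1}-P_t\|_2\le C\kappa\big(t^{\alpha-1/2}\eta_t^{3/2}+t^{\alpha-3/2}\eta_t^{1/2}\big)\le C\kappa t^{-(1+\alpha)/2}.$$

*Step 2: the original average.* In $L^4$, $h_t^0=O(t^{(\alpha-1)/2})$. Also $|h_t-h_t^0|\le2(h_t^0)^2$. The difference $d_t=\theta_t-x_t$ obeys $d_t=(1-\eta_tP_t)d_{t-1}+\eta_th_t(Z_t-x_{t-1})$. By convexity,

$$\mathbb Ed_t^2\le(1-\eta_t/2)\mathbb Ed_{t-1}^2+2\eta_t\mathbb E(h_tx_{t-1})^2+\eta_t^2\mathbb Eh_t^2=(1-\eta_t/2)\mathbb Ed_{t-1}^2+o(\eta_t^2).$$

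Hence $\|d_t\|_2=o(\eta_t^{1/2})$, and $\mathbb E|h_t\theta_{t-1}-h_t^0x_{t-1}|=o(t^{-1/2})$.

The parameter update can be rearranged as

$$\theta_{t-1}=(1+h_t)Z_t-h_t\theta_{t-1}-(\theta_t-\theta_{t-1})/\eta_t.$$

Summation by parts bounds the sum of the last terms by $O_p(n^{\alpha/2})$. Also $\sum_{t\le n}h_tZ_t=o_p(\sqrt n)$. Consequently,

$$T_n^{(0)}=\frac1{\sqrt n}\sum_{t=1}^nZ_t-\frac\kappa{\sqrt n}\sum_{t=1}^nt^{\alpha-1/2}x_{t-1}v_{t-1}+o_p(1).\tag{28}$$

Let $q_t=x_t^2+2x_tv_t$. Expanding one update and using $Z_t^2=1$ gives

$$4x_{t-1}v_{t-1}=\eta_t+2(x_{t-1}+v_{t-1})Z_t-\frac{q_t-q_{t-1}}{\eta_t}+O\{\eta_t(|x_{t-1}|+|v_{t-1}|)\}.$$

Multiply by $t^{\alpha-1/2}$ and sum. The first term gives $2\sqrt n+O(1)$. The second is a martingale with variance $O(n^\alpha)$. The third is $O_p(n^{\alpha-1/2})$ by summation by parts, since $\mathbb E|q_t|=O(\eta_t)$. The last is $O_p(n^{(1-\alpha)/2})$. Substitution in (28) proves $T_n^{(0)}\Longrightarrow N(-\kappa/2,1)$.

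*Step 3: the replica.* Subtracting the two recursions and applying (15) gives

$$T_n^{(1)}=n^{-1/2}\sum_{t=1}^nK_t(W_t-1)(Z_t-\theta_{t-1}^\star).$$

The summands are martingale differences in $(\mathcal F_n\vee\mathcal H_t)$. Lemma A.2(c) and the increment bound give $n^{-1}\sum_t\mathbb E|K_t-1|^2\to0$. Together with Lemma A.1, this yields $T_n^{(1)}=n^{-1/2}\sum_t(W_t-1)Z_t+o_p(1)$. Since $Z_t^2=1$, the conditional Lindeberg theorem gives the limit $N(0,1)$. □

***Proof of Proposition 4.1.*** Assumption 3.1 holds with $F(\theta)=(\theta-\theta_\star)^2$, and (9) is immediate. So Theorems 3.3 and 3.4 apply for all gains. For unit gain, $P_t=X_{t-1}^{-2}$ has mean $5/4$ and second moment $17/8$. Formula (11) gives $34V/25$.

Now let $\lambda_t=1$ when $j!<t\le(j+1)!$ with $j$ odd, and $\lambda_t=0$ otherwise. Take $n=(j+1)!$. For even $j$, $P_t$ is constant after $o(n)$ steps, so $V_n\to V$ by Lemma A.2(c). For odd $j$, it equals the unit-gain sequence after $o(n)$ steps, so $V_n\to34V/25$ in probability by Lemma A.2(b). Theorem 3.3(b) gives two different subsequential limits. □

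***Proof of Proposition 4.2.*** The original preconditioner is one, so $T_n^{(0)}=n^{-1/2}\sum_tZ_t+o_p(1)$. The joint replica is itself an original path for the blocks $(Z_t,W_t)$, with score $W_t(\theta-Z_t)$ and curvature input $W_t$. This model satisfies the hypotheses of Theorem 3.4(b). Its preconditioner $P_t^J=1/\Pi(W_{t-1})$ is uniform on $\{1/2,2\}$ for $t\ge2$. By (11),

$$\sqrt n(\bar\theta_n^J-\bar\theta_n)=n^{-1/2}\sum_{t=2}^n\big(\tfrac45P_t^JW_t-1\big)Z_t+o_p(1).$$

The summands are bounded, stationary, ergodic martingale differences with variance $\frac{16}{25}\cdot\frac{17}8\cdot2-1=\frac{43}{25}$. The martingale central limit theorem completes the proof. □

***Proof of Corollary 4.3.*** For (a), the local expansion and monotonicity of $g$ along rays give $e^{\mathsf T}g(\theta_\star+e)\ge c\min(\|e\|^2,\|e\|)$. Hence

$$\|g(\theta_\star+e)\|\ge c\min(\|e\|,1),\qquad F(\theta_\star+e)\ge c\min(\|e\|^2,\|e\|).$$

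Since $\nabla F^{\mathsf T}Pg\ge p_-g^{\mathsf T}g$, (S3) holds. Condition (S4) holds with $R=A$, because $APA\succeq p_-A^2$.

For (b), let $F$ be the excess check-loss risk, which is convex. Its Hessian $\mathbb E\{f(X^{\mathsf T}\theta\mid X)XX^{\mathsf T}\}$ is bounded and Lipschitz, so (S1) holds with $\nu=1$. Also $\|G\|\le\|X\|$. Given $X$, the indicators at $\theta$ and $\theta_\star$ differ with probability at most $C\|X\|\|\theta-\theta_\star\|$. Thus $\omega(\theta)$, and the $L^1$ distance between the squared scores, are at most $C\,\mathbb E\|X\|^3\|\theta-\theta_\star\|$. This gives (S2) and the second part of (9). The fourth moment gives the first part of (9), and (a) gives the remaining conditions. □
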